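\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Dimension and rigidity of optimal plans for cyclic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a solution of the multi-marginal transport problem with cost $\sum_{k<m}|x_k-x_{k+1}|^2+|x_m-F(x_1)|^2$ can be when the marginals are absolutely continuous on $\R^n$, and what the largest solutions look like. We find the maximal dimension for every linear $F$. For the identity it is $n$ if $m\le4$, it is $2n$ if $m\ge7$ and $n$ is even, and it is $2n-1$ in all other cases. We then show that dimension $2n$ is rigid. For any Lipschitz $F$ and any densities, the $2n$-dimensional part of a solution lies on countably many real-analytic manifolds, each determined by a finite jet. For linear $F$ these manifolds are affine if $m\le4$. If $m=5$ they are products of an affine space and copies of a single curved surface, the one on which Abel's five-term relation for the dilogarithm holds.
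\end{abstract}

\section{INTRODUCTION}

Let $m\ge3$, let $\mu_1,\dots,\mu_m$ be probability measures on closed balls $\Omega_k\subset\R^n$, and let $F:\R^n\to\R^n$ be Lipschitz. The cyclic cost is
\[
c(x_1,\dots,x_m)=\sum_{k=1}^{m-1}|x_k-x_{k+1}|^2+|x_m-F(x_1)|^2 .
\]
Minimizing its integral over the set $\Pi(\mu_1,\dots,\mu_m)$ of measures with marginals $\mu_k$ is equivalent to the Kantorovich problem
\begin{equation}\label{KP}
\max_{\mu\in\Pi(\mu_1,\dots,\mu_m)}\int b\,d\mu,\qquad
b(x)=\sum_{k=1}^{m-1}x_k\cdot x_{k+1}+x_m\cdot F(x_1).\tag{KP}
\end{equation}
A solution is of Monge type if it is concentrated on a graph over $x_1$. With uniform marginals and a measure preserving $F$, \eqref{KP} is the time discretization of Brenier's least action principle for incompressible fluids \cite{Brenier}.

The problem behaves differently from that of Gangbo and \'Swi\c{e}ch \cite{GS}, where all pairs of variables interact and solutions are of Monge type. For $F=I$ and absolutely continuous marginals, Pass and Vargas-Jim\'enez \cite{PV} proved the Monge property when $m=4$. They disproved it for $m\ge5$, and for $m=4$ with linear $F$ other than a positive multiple of $I$. Their counterexamples have $n=2$ and live on three dimensional linear subspaces. They later extended the positive result to other interaction graphs \cite{PV2}, and Friesecke \cite{Friesecke} studied mass splitting in the time-discrete Euler problem on an interval.

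Much less is known about the size and shape of non-Monge solutions. The general dimension estimate is the signature bound of Pass \cite{Pass}. It allows singular marginals, so here it cannot be smaller than $n\lfloor m/2\rfloor$: leave $\lfloor m/2\rfloor$ non-adjacent variables free and give the others Dirac marginals. The fluid interpretation suggests instead the dimension $2n$ of phase space. In continuous time there are explicit flows of this dimension \cite{Brenier,BFS}, with quadratic pressures; see \cite{MM} for numerical experiments.

This paper answers two questions raised by the examples of \cite{PV}. What is the largest dimension a solution can have? And must a solution of dimension $2n$ be flat, as those examples are? All marginals are assumed absolutely continuous.

For linear $F$ the largest dimension is $2n-r$, where $r$ is the least rank of $F+M$ as $M$ ranges over products of $m-2$ positive definite matrices (Theorem \ref{thm:dim}). For $F=I$ it jumps from $n$ to $2n-1$ at five marginals. It reaches $2n$ at seven marginals if $n$ is even, and never does if $n$ is odd. The upper bound also covers nonlinear $F$. For instance, a time-discrete generalized flow in $\R^3$ with an orientation preserving final map has dimension at most five, however many time steps are used.

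Solutions of dimension $2n$ need not be flat, but they are rigid. With no assumption on the densities, the $2n$-dimensional part of a solution lies on countably many real-analytic manifolds, which we call sheets, and on it $F$ and the gradients of the potentials $u_2,\dots,u_m$ agree with analytic maps (Theorem \ref{thm:an}). For linear $F$ all sheets are flat when $m\le4$. When $m=5$ we classify them in every dimension, and the only new ingredient is the potential $\Li_2(e^y)$ (Theorem \ref{thm:five}). For $m\ge6$ we construct curved sheets but do not classify them.

Several ideas come from earlier work. The use of quadratic potentials and Ballantine's theorem to build examples is from \cite{PV}. Measurable solutions of the functional equations attached to a given analytic web are known to be analytic when the equation holds on an open set \cite{Jarai,Pirio}. From that theory we borrow averaging along leaves and Abel's method of elimination, and we combine them with a Campanato type iteration. The additional difficulty here is that the web depends on the unknown functions, is only $C^1$, and satisfies its equation only on a set of positive measure. The curved surface itself is classical. It carries the five-term relation \cite{Zagier} and Bol's exceptional hexagonal web \cite{Bol}, and its recurrence is that of Gauss's pentagramma mirificum \cite{Coxeter}.

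Section 2 collects the optimality conditions, and Section 3 determines the largest dimension. Section 4 proves analyticity. Section 5 describes the sheets for linear $F$.

\section{DEFINITIONS AND PRELIMINARIES}

We write $|E|$ for Lebesgue measure and $\cH^d$ for Hausdorff measure. The \emph{dimension} of a measure is the least Hausdorff dimension of a Borel set on which it is concentrated. Positive definite matrices are always real and symmetric. We use duality in the following form \cite{Kellerer,GS}.

\begin{theorem}
There are Lipschitz functions $u_k$ on $\Omega_k$ such that $u_k(x_k)=\sup_{x_j,\,j\ne k}\big(b(x)-\sum_{j\neq k}u_j(x_j)\big)$ for each $k$, and every solution of \eqref{KP} is concentrated on $\Gamma=\{x:\sum_ku_k(x_k)=b(x)\}$.
\end{theorem}

Conversely, if continuous functions satisfy $\sum_k v_k\ge b$ on a product set, then any compactly supported probability measure on the set of equality solves \eqref{KP} for its own marginals.

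Let $\Re^d$ be the set of products of $d$ positive definite $n\times n$ matrices. These sets increase with $d$ and are closed under inversion. For an $n\times n$ matrix $L$ put
\[
r_d(L)=\min\{\rank(L+M):M\in\Re^d\}.
\]

\begin{theorem}[Ballantine \cite{Ballantine}]\label{thm:bal}
$\Re^2$ consists of the diagonalizable matrices with positive eigenvalues. For $d\ge5$, $\Re^d$ consists of all matrices with positive determinant. $\Re^4$ consists of those among them which are not negative multiples of $I$.
\end{theorem}

\begin{definition}
Symmetric matrices $A_2,\dots,A_m$ are \emph{admissible} if the quadratic form
\[
R(\xi_2,\dots,\xi_m)=\sum_{k=2}^m\xi_k\cdot A_k\xi_k-2\sum_{k=2}^{m-1}\xi_k\cdot\xi_{k+1}
\]
is nonnegative.
\end{definition}

\begin{lemma}\label{lem:pieces}
All solutions of \eqref{KP} are concentrated on a fixed countable union of compact sets, called pieces, with the following property. For each piece there are $C^1$ maps $f_1,\dots,f_m:\R^n\to\R^n$ such that, at every point $x$ of the piece, $f_1(x_1)=F(x_1)$, $Df_1(x_1)=DF(x_1)$, the matrices $Df_2(x_2),\dots,Df_m(x_m)$ are admissible, and
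\begin{equation}\label{EL}
x_{k-1}+x_{k+1}=f_k(x_k)=\nabla u_k(x_k)\quad(2\le k\le m),\qquad x_{m+1}:=f_1(x_1).
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge2$, $u_k$ is a supremum of affine functions. By Alexandrov's theorem it has a second order expansion almost everywhere, and its Hessian is almost everywhere the approximate differential of $\nabla u_k$. A Lipschitz or $BV$ map agrees, together with its differential, with a $C^1$ map outside a set of arbitrarily small measure \cite[Section 6.6]{EG}. So almost all of the interior of $\Omega_k$ is covered by countably many compact sets on which the expansion exists and $(\nabla u_k,D^2u_k)=(f_k,Df_k)$ for some $C^1$ map $f_k$. Treat $F$ on $\Omega_1$ in the same way. The pieces are the intersections of $\Gamma$ with products of these sets. They carry every solution because the marginals are absolutely continuous. Equation \eqref{EL} and admissibility are the first and second order conditions in $x_2,\dots,x_m$ at a minimum of $\sum_k u_k-b$.
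\end{proof}

The next lemma describes the linearization of \eqref{EL}.

\begin{lemma}\label{lem:lin}
Let $A_2,\dots,A_m$ be admissible, let $L$ be any matrix, and let $W$ be the space of $(\xi_1,\dots,\xi_m)$ with
\begin{equation}\label{jac}
\xi_{k-1}+\xi_{k+1}=A_k\xi_k\qquad(2\le k\le m),
\end{equation}
where $\xi_{m+1}:=L\xi_1$. Then:
\begin{enumerate}
\item $R$ is positive definite on $\{\xi_2=0\}$ and on $\{\xi_m=0\}$.
\item $\dim W\le 2n-r_{m-2}(L)$.
\item If $\dim W=2n$, then $L$ is invertible and $\xi\mapsto(\xi_i,\xi_j)$ is an isomorphism from $W$ to $\R^{2n}$ for all $1\le i<j\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
A solution of \eqref{jac} with two consecutive zeros vanishes. A vector with $R=0$ lies in the kernel of $R$, so it solves \eqref{jac} with $\xi_1=\xi_{m+1}=0$. This proves 1.

Set $M_m=A_m^{-1}$ and $M_k=(A_k-M_{k+1})^{-1}$ for $k=m-1,\dots,3$. These are the inverses of the successive Schur complements of $R$ on $\{\xi_2=0\}$, so they are positive definite. For $\xi\in W$ and $k\geq3$, downward induction gives $\xi_k=M_k\xi_{k-1}+M_k\cdots M_mL\xi_1$. With $M=M_3\cdots M_m$, the equation for $k=2$ becomes
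\[
(A_2-M_3)\xi_2=(I+ML)\xi_1 .
\]
This imposes at least $\rank(M^{-1}+L)\ge r_{m-2}(L)$ independent conditions on the pair $(\xi_1,\xi_2)$, which determines $\xi$. This proves 2.

If $\dim W=2n$, then $-L\in\Re^{m-2}$ is invertible. Suppose $\xi\in W$ and $\xi_i=\xi_j=0$. Let $\xi'_k=\xi_k$ for $i<k<j$, and $\xi'_k=0$ otherwise. Then $R(\xi')=\sum_{i<k<j}\xi_k\cdot(A_k\xi_k-\xi_{k-1}-\xi_{k+1})=0$ and $\xi'_m=0$, so $\xi'=0$. Hence $\xi_i=\xi_{i+1}=0$ and $\xi=0$.
\end{proof}

\section{THE LARGEST DIMENSION OF A SOLUTION}

\begin{theorem}\label{thm:dim}
Suppose $r_{m-2}(DF(x))\ge r$ for $\mu_1$-a.e.\ $x$. Then every solution of \eqref{KP} is concentrated on countably many $C^1$ submanifolds of dimension $2n-r$. If $F$ is linear, there are absolutely continuous marginals with a solution of dimension exactly $2n-r_{m-2}(F)$.
\end{theorem}

\begin{proof}
A piece lies in the zero set of the $C^1$ map with components $x_{k-1}+x_{k+1}-f_k(x_k)$, $2\le k\le m$. At a point of the piece with $r_{m-2}(DF(x_1))\ge r$, the differential has kernel of dimension at most $2n-r$, by Lemma \ref{lem:lin}. Choose $mn-2n+r$ scalar components with independent differentials. Their zero set is locally a submanifold of dimension $2n-r$ containing the piece, and countably many such neighbourhoods suffice.

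Now let $F$ be linear and $r=r_{m-2}(F)$. Choose positive definite $M_3,\dots,M_m$ such that $\rank(I+N_3)=r$, where $N_k=M_k\cdots M_mF$ and $N_{m+1}=F$. Write $I+N_3=C_2^TC_1$ with $r\times n$ matrices $C_1,C_2$ of rank $r$, and set
\begin{equation}\label{squares}
Q(x)=\frac12|C_1x_1-C_2x_2|^2+\frac12\sum_{k=3}^m\big|M_k^{-1/2}x_k-M_k^{1/2}(x_{k-1}+N_{k+1}x_1)\big|^2 .
\end{equation}
The terms of $Q$ involving two different variables are
\[
-x_2\cdot(I+N_3)x_1-\sum_{k=3}^m\big(x_k\cdot x_{k-1}+x_k\cdot N_{k+1}x_1-x_{k-1}\cdot N_kx_1\big)=-b(x).
\]
So $Q=\sum_kq_k(x_k)-b$ for some quadratic forms $q_k$. Moreover $Q\ge0$, and its kernel $W$ has dimension $2n-r$.

We check that $W$ projects onto each factor. Suppose $e\cdot x_k=0$ on $W$ for some $e\ne0$, and let $t$ be the minimum of $Q$ on $\{e\cdot x_k=1\}$. Then $Q-t(e\cdot x_k)^2$ is a nonnegative form of the same type with a strictly larger kernel. Repeating this, we reach a kernel $W'\supsetneq W$ which projects onto each factor. The uniform measure on the unit ball of $W'$ is optimal and has absolutely continuous marginals, which contradicts the first part. Hence the uniform measure on the unit ball of $W$ is the required solution.
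\end{proof}

To apply the theorem we compute $r_d$. Part 1 below is a consequence of Thompson's interlacing theorem \cite{Thompson}, though we give a direct proof. Part 2 uses a scaling device of Fisher and Fuller \cite{FF}.

\begin{proposition}\label{prop:rank}
Let $G=-L$.
\begin{enumerate}
\item $r_2(L)$ is the number of nonconstant invariant factors of $G$ which have a multiple root or a root outside $(0,\infty)$.
\item If $L$ is invertible and $d\ge3$, then $r_d(L)\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Call those invariant factors bad, and let $s$ be their number. In the rational canonical form of $G$, change the last column of each bad companion block so that its eigenvalues become positive and distinct. The result lies in $\Re^2$, so $r_2(L)\le s$.

Conversely, let $M\in\Re^2$ have minimal polynomial $p$, and let $r=\rank(G-M)$. Regard $\R^n$ as an $\R[t]$-module through $G$, and let $N$ be the submodule generated by the range of $G-M$. Since $G$ and $M$ induce the same map on $\R^n/N$, we have $p(G)\R^n\subset N$. As $\R[t]$ is a principal ideal domain, $p(G)\R^n$ can be generated by $r$ elements. On the other hand it is isomorphic to $\bigoplus_i\R[t]/(h_i/\gcd(h_i,p))$, where the $h_i$ are the invariant factors. The polynomials $h_i/\gcd(h_i,p)$ form a divisibility chain and are nonconstant when $h_i$ is bad. So at least $s$ generators are needed, and $r\ge s$.

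2. We claim that $SG$ has $n$ distinct complex eigenvalues for some positive definite $S$. Then part 1 gives $M\in\Re^2$ with $\rank(SG-M)\le1$, and $S^{-1}M\in\Re^3$ is the required matrix.

In a suitable orthonormal basis $G$ has an invertible upper left block $G_{11}$ with distinct eigenvalues: of size two if $G$ is skew-symmetric, and of size one otherwise. If $G_{11}=G$, take $S=I$. If not, the Schur complement $G'$ of $G_{11}$ is invertible, and by induction on $n$ some $S'G'$ has distinct eigenvalues. Let $S=\diag(I,\varepsilon S')$. As $\varepsilon\to0$, both $SG$ and $\varepsilon(SG)^{-1}$ converge to block triangular matrices, with diagonal blocks $G_{11},0$ and $0,(S'G')^{-1}$ respectively. So the eigenvalues of $SG$ are asymptotic to those of $G_{11}$ and of $\varepsilon S'G'$, and they are distinct for small $\varepsilon$.
\end{proof}

Together with Theorem \ref{thm:bal}, these results give the following.

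\begin{corollary}
Let $F$ be linear and invertible, and let $m\ge5$. The largest dimension of a solution with absolutely continuous marginals is $2n$ if $-F\in\Re^{m-2}$, and $2n-1$ otherwise. For $F=I$ and any $m\geq 3$ it is
\[
\begin{array}{c|ccc}
 & m=3,4 & m=5,6 & m\ge7\\ \hline
n\text{ odd} & n & 2n-1 & 2n-1\\
n\text{ even} & n & 2n-1 & 2n
\end{array}
\]
For $m=4$ it is $2n-1$ whenever $F$ is close to $I$ and has distinct eigenvalues.
\end{corollary}

\begin{corollary}\label{cor:odd}
If $n$ is odd and $\det DF\ge0$ almost everywhere, then every solution has dimension at most $2n-1$. In particular, the joint law of any two variables is singular.
\end{corollary}

\begin{proof}
We have $\det(-DF)\le0$, so $-DF\notin\Re^{m-2}$.
\end{proof}

\begin{example}\rm
Corollary \ref{cor:odd} is sharp even for uniform marginals, as a discrete version of an example of Brenier \cite{Brenier} shows. For $n=1$ and $F=-1$ we have $b\le\cos(\pi/m)\sum_kx_k^2$, with equality when $x_k=\alpha\cos(k\pi/m)+\beta\sin(k\pi/m)$. Let $\alpha,\beta$ be two coordinates of a uniform point of the sphere $S^2$. Then each $x_k$ is uniform on $[-1,1]$. The product of $n-1$ copies of this plan and one diagonal plan is a solution of dimension $2n-1$ for $F=\diag(-1,\dots,-1,1)$.
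\end{example}

\section{SOLUTIONS OF DIMENSION $2n$}

\begin{definition}
Let $O_k\subset\R^n$ be open convex sets. Let $F:O_1\to\R^n$ and $v_k:O_k\to\R$ be real-analytic, with $\sum_kv_k\ge b$ on $\prod_kO_k$. A \emph{sheet} for $F$, with potentials $v_k$, is a connected subset $\Sigma$ of $\{\sum_kv_k=b\}$ which is an analytic graph over an open set of pairs $(x_1,x_2)$.
\end{definition}

At a point of a sheet the matrices $A_k=D^2v_k(x_k)$, $k\ge2$, are admissible, and the tangent space is the space $W$ of Lemma \ref{lem:lin} with $L=DF(x_1)$. Hence \emph{any two of the variables $x_k$ are local coordinates on $\Sigma$}. In particular, every sheet carries $2n$-dimensional solutions with absolutely continuous marginals. The main result of this section is the converse.

\begin{theorem}\label{thm:an}
Let $F$ be Lipschitz and the marginals absolutely continuous. Then all solutions of \eqref{KP} are concentrated on the union of an $\cH^{2n}$-null set and countably many Borel sets $E_j$ of positive $\cH^{2n}$-measure with the following property: $E_j$ lies in a sheet for an analytic map $F_j$, with potentials $v_{j,k}$, and on $E_j$
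\[
F(x_1)=F_j(x_1),\qquad \nabla u_k(x_k)=\nabla v_{j,k}(x_k)\quad(2\le k\le m).
\]
Moreover, near any of its points a sheet is determined by that point and the derivatives there, up to order $m-2$, of its maps $F,\nabla v_2,\dots,\nabla v_m$.
\end{theorem}

The first projection of $E_j$ has positive measure. So $F_j=F$ if $F$ is analytic. At the other extreme we obtain the following.

\begin{corollary}
Suppose $F$ agrees with no analytic map on a set of positive measure; for instance, $F$ is smooth and its Taylor series has radius of convergence zero almost everywhere. Then, for every $m$ and all absolutely continuous marginals, every solution is concentrated on an $\cH^{2n}$-null set.
\end{corollary}

\begin{remark}\rm
There is no such rigidity when the largest dimension is less than $2n$. In \eqref{squares}, replace the first square by $\varphi(C_1x_1)+\varphi^*(C_2x_2)-C_1x_1\cdot C_2x_2$, where $\varphi$ is any small $C^2$ perturbation of $|\cdot|^2/2$ and $\varphi^*$ is its Legendre transform. This gives solutions of dimension $2n-r$ on manifolds which are no smoother than $\nabla\varphi$.
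\end{remark}

\subsection{A functional equation.}

By \eqref{EL}, a piece lies in a $C^1$ graph over $w=(x_1,x_2)$, so it has finite $\cH^{2n}$-measure. By exhaustion, it suffices to find one set $E_j$ inside a given Borel subset $E$ of a piece with $\cH^{2n}(E)>0$.

The projection $K$ of $E$ to the variable $w$ has positive Lebesgue measure. Choose a point of $E$ lying over a density point of $K$, and translate $x_1,\dots,x_{m+1}$ so that they all vanish at this point. Write $f_1=L+h_1$ and $f_k=A_k+h_k$ for $k\ge2$, where $L$ and the $A_k$ are linear and each $h_k$ vanishes at $0$ together with its differential. For a tuple $g=(g_1,\dots,g_m)$ of maps of $\R^n$, define functions of $w$ by
\begin{gather*}
X_1^g=x_1,\qquad X_2^g=x_2,\qquad X^g_{k+1}=A_kX_k^g+g_k(X_k^g)-X^g_{k-1}\quad(2\le k\le m),\\
\cD g=X^g_{m+1}-LX_1^g-g_1(X_1^g).
\end{gather*}
Let $\ell_k=X_k^0$; these maps are linear. The $C^1$ map $\cD h$ vanishes on $K$, so its differential $\ell_{m+1}-L\ell_1$ at the density point $0$ is zero. By Lemma \ref{lem:lin}, $L$ is invertible and
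\begin{equation}\label{transv}
(\ell_j,\ell_k):\R^{2n}\to\R^{2n}\text{ is invertible for }1\le j<k\le m .
\end{equation}
Variation of constants gives
\begin{equation}\label{web}
\cD g=\sum_{k=1}^mJ_k\,g_k(X_k^g).
\end{equation}
Here $J_1=-I$, and for $k\ge2$, $J_ke$ is the term $\xi_{m+1}$ of the solution of \eqref{jac} with $\xi_k=0$ and $\xi_{k+1}=e$. Each $J_k$ is invertible. Indeed, $J_ke=0$ gives $L\xi_1=0$, so $\xi_1=\xi_k=0$, and $\xi=0$ by \eqref{transv}.

Suppose two sequences of tuples $g,g'$ tend to $0$ in $C^1_{loc}$, and let $\phi=g-g'$. By induction $|X_k^g-X_k^{g'}|\le C\sum_j|\phi_j(X_j^g)|$. So \eqref{web} gives, uniformly on each ball,
\begin{equation}\label{linz}
\Big|\cD g-\cD g'-\sum_kJ_k\phi_k(X_k^g)\Big|\le o(1)\sum_k|\phi_k(X_k^g)| .
\end{equation}
The rescaling $S_rg(x)=g(rx)/r$ commutes with $\cD$. As $r\to0$ we have $S_rh\to0$ in $C^1_{loc}$, and on each ball $\cD S_rh=0$ outside a set of measure $o(1)$.

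Because of this exceptional set, we measure size by a quantile. Let $B$ be the open unit ball of $\R^{2n}$ and $U_k=\ell_k(B)$. Put
\[
\|\phi\|=\min\big\{t\ge0:\ |\{x\in U_k:|\phi_k(x)|>t\}|\le\delta\text{ for all }k\big\}.
\]
The constant $\delta>0$ depends only on the $\ell_k$. We take it small enough that $(1+2^n)\delta<|U_k|$, that (b) below holds, and that Step 1 of Lemma \ref{lem:comp} applies. We will use two elementary facts.
\begin{enumerate}
\item[(a)] If a polynomial of bounded degree is at most $t$ in norm on a subset of a fixed ball whose measure is bounded below, then its coefficients are $O(t)$.
\item[(b)] If the maps $X_k$ are $C^1$-close to $\ell_k$ on $B$, then $|\phi_k(X_k(w))|\le\|\phi\|$ for all $k$ on at least half of $\frac12B$, in measure.
\end{enumerate}

\subsection{A compactness lemma.}

\begin{lemma}\label{lem:comp}
Let $N\ge m$. Let $X_k^i\to\ell_k$ in $C^1_{loc}$, let $\phi^i$ be tuples of continuous maps with $\|\phi^i\|\le1$, and let $P^i$ be polynomials of degree at most $N$. Suppose that on each ball, outside a set of measure $o(1)$,
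\begin{equation}\label{approx}
\Big|\sum_kJ_k\phi_k^i(X^i_k)-P^i\Big|\le o(1)\Big(1+\sum_k|\phi_k^i(X_k^i)|\Big).
\end{equation}
Then a subsequence of $\phi^i$ converges locally in measure to a tuple of polynomials of degree at most $N$. It is enough that the maps be defined on any given ball for large $i$.
\end{lemma}

\begin{proof}
By (a) and (b) the $P^i$ are bounded, so we may assume $P^i\to P$. Given $k$, pick $k'\ne k$ and use $(x,y)=(X^i_k,X^i_{k'})$ as coordinates; by \eqref{transv} this is possible on any ball for large $i$. For $j\ne k$ we then have $X^i_j=Y_j^i(x,y)$, where $Y_j^i$ converges in $C^1_{loc}$ to a linear map $Y_j$, and $Y_j(x,\cdot)$ is invertible.

\emph{Step 1: on each ball, the $\phi_k^i$ are uniformly bounded outside sets of measure $o(1)$.} Let $\Pi_k$ be the orthogonal projection onto $(\ker\ell_k)^\perp$. Then $\ell_kw\in tU_k$ if and only if $|\Pi_kw|<t$. By \eqref{transv} the spaces $(\ker\ell_k)^\perp$ intersect pairwise in $0$. So there is $\theta\in(0,1)$ with $|\Pi_jw|\le\theta^2|w|$ whenever $w\perp\ker\ell_k$ and $j\ne k$.

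Let $\rho\ge1$ and $x\in\theta^{-1}\rho U_k$. The shortest $w$ with $\ell_kw=x$ satisfies $\ell_jw\in\theta\rho U_j$ for all $j\ne k$. Hence, for large $i$, there is a ball $B_x$ of values of $y$, of a radius depending only on the $\ell_j$, on which $Y^i_j(x,y)\in\rho U_j$ for all $j\ne k$.

Suppose that $|\phi_j^i|\le C$ on $\rho U_j$ outside a set of measure $\delta$, for all $j$. These exceptional sets exclude a part of $B_x$ of measure $O(\delta)$, which is less than half of $B_x$ by the choice of $\delta$. By Fubini's theorem, for $x$ outside a set of measure $o(1)$, \eqref{approx} holds at one of the remaining $y$. Since $J_k$ is invertible, $|\phi^i_k(x)|\le C'$. So the bound passes from $\rho$ to $\theta^{-1}\rho$, now with exceptional sets of measure $o(1)$. Start from $\rho=1$ and iterate.

\emph{Step 2: convergence.} Fix $k$, let $x$ range over a given ball, and let $|y|<1$. Take a ball containing all $x$ and all $Y^i_j(x,y)$, and redefine each $\phi^i_j$ to be zero on its exceptional set in that ball. All terms are then bounded, and
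\[
J_k\phi_k^i(x)+\sum_{j\ne k}J_j\phi^i_j(Y_j^i(x,y))\quad\text{converges in }L^1(dx\,dy).
\]
Pass to a subsequence along which the $\phi^i_j$ converge weakly-$*$ in $L^\infty$. For each $x$, the image of $dy$ under $Y^i_j(x,\cdot)$ has a density which converges in $L^1$. Thus $\int\phi_j^i(Y_j^i(x,y))\,dy$ converges boundedly for every $x$. Integrating the display in $y$, we see that $\phi_k^i$ converges in $L^1$. A diagonal argument gives $\phi^i\to\phi$ locally in measure for the original maps. The limit is locally bounded, and $\sum_kJ_k\phi_k(\ell_kw)=P(w)$ almost everywhere.

\emph{Step 3: the limit.} Fix $k$, and differentiate the last identity $N+1$ times in the sense of distributions, taking one direction in each $\ker\ell_j$ with $j\ne k$. Only the $k$-th term survives. Since $\ell_k(\ker\ell_j)=\R^n$, all derivatives of $\phi_k$ of order $N+1$ vanish.
\end{proof}

\subsection{Taylor expansion and analyticity.}

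From now on $r\to0$ through powers of $2$.

\begin{lemma}\label{lem:taylor}
There is a tuple $T$ of formal power series, without terms of degree $0$ or $1$, such that $\cD T=0$ formally and its truncations $T^N$ at degree $N\ge m$ satisfy $\|S_r(h-T^N)\|=O(r^{N-1/2})$.
\end{lemma}

\begin{proof}
Fix $N$. Let $p^r$ minimize $\|S_rh-p\|$ among tuples $p$ of polynomials of degree at most $N$, and let $e(r)$ be the minimum. By (a), a minimizer exists and $p^r\to0$. Let $p^r_{(j)}$ be its homogeneous part of degree $j$, and set
\[
\sigma(r)=\max_{2\le j\le N}|p^r_{(j)}|^{1/(j-1)} .
\]
The polynomial $\cD p^r$ has bounded degree, and its terms of degree greater than $N$ are $O(\sigma(r)^N)$. This is clear if $\sigma=\sigma(r)$ is zero. Otherwise $p^r=S_\sigma\tilde p$ where $\tilde p$ has bounded coefficients, $\cD p^r=S_\sigma\cD\tilde p$, and $S_\sigma$ multiplies terms of degree $j$ by $\sigma^{j-1}$.

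We claim that $e(r)\le C\sigma(r)^N$ for small $r$. If not, there are $r_i\to0$ with $e(r_i)>0$ and $\sigma(r_i)^N=o(e(r_i))$. By \eqref{linz}, the tuples $\phi^i=(S_{r_i}h-p^{r_i})/e(r_i)$ satisfy \eqref{approx}, with $P^i$ the part of $-\cD p^{r_i}/e(r_i)$ of degree at most $N$. By Lemma \ref{lem:comp}, a subsequence converges in measure to a tuple $\phi$ of polynomials of degree at most $N$. Then $\|S_{r_i}h-p^{r_i}-e(r_i)\phi\|=o(e(r_i))$, which contradicts minimality.

On $U_k$, outside a set of measure $(1+2^n)\delta$, we have $|p_k^{r/2}-S_{1/2}p_k^r|\le e(r/2)+2e(r)$. Put $s=\sigma(r)+\sigma(r/2)$. By (a) and the claim,
\begin{equation}\label{dyadic}
|p^{r/2}_{(j)}-2^{1-j}p^r_{(j)}|\le Cs^N\qquad(0\le j\le N).
\end{equation}
Taking roots gives $\sigma(r/2)\le\frac12\sigma(r)+Cs^{N/(N-1)}$. Since $s\to0$, it follows that $\sigma(r/2)\le(\frac12+o(1))\sigma(r)$. Hence $\sigma(r)^N=O(r^{N-1/2})$.

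By \eqref{dyadic}, $r^{1-j}p^r_{(j)}$ now converges with error $O(r^{N+1/2-j})$. Let $T^N$ be the sum of the limits. Then $p^r-S_rT^N=O(r^{N-1/2})$, which gives the stated estimate. As $p^r\to0$, $T^N$ has no terms of degree $0$ or $1$.

By (a), $S_r(T^{N+1}-T^N)=O(r^{N-1/2})$, so the $T^N$ are the truncations of one formal series $T$. Finally \eqref{linz}, (b) and (a) give $S_r\cD T^N=O(r^{N-1/2})$. So $\cD T^N$ has no terms of degree at most $N$, and $\cD T=0$.
\end{proof}

\begin{lemma}\label{lem:conv}
A formal solution $T$ of $\cD T=0$ without terms of degree $0$ or $1$ converges near $0$, and it is determined by its terms of degree at most $m-2$.
\end{lemma}

\begin{proof}
Write $X_k=X_k^T$. Let $Z(w)$ list all the series $(D^jT_k)(X_k(w))$ with $1\le j\le m-2$, and let $V_k=(D^{m-1}T_k)(X_k)$. By the recursion, $DX_k$ is a polynomial in the $(DT_j)(X_j)$. So differentiating $\sum_kJ_kT_k(X_k)=0$ exactly $m-1$ times gives a linear system $\Lambda(Z)V=\Psi_0(Z)$, where $\Lambda$ and $\Psi_0$ are polynomials depending only on the $A_k$. Since $DT_k(0)=0$,
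\[
\Lambda(Z(0))V=\sum_kJ_kV_k[\ell_k\,\cdot,\dots,\ell_k\,\cdot].
\]
This map is injective, because evaluation on one vector from each $\ker\ell_j$, $j\ne k$, recovers $V_k$. Hence $V=(\Lambda^T\Lambda)^{-1}\Lambda^T\Psi_0$ is a rational function of $Z$, regular at $Z(0)$. It follows that $DZ=\Psi(Z)$ with $\Psi$ analytic near $Z(0)$.

Let $\zeta(t,w)$ solve the analytic ordinary differential equation $\partial_t\zeta=\Psi(\zeta)w$ with $\zeta(0,w)=Z(0)$. The formal series $Z(tw)$ solves the same problem, so $Z$ is the Taylor series of $\zeta(1,w)$. Thus $Z$ converges and is determined by $Z(0)$. The same then holds for $X_k$, and for $T_k$ because $X_k$ is a submersion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:an}]
Let $T$ be given by the last two lemmas, and let $q(r)=\|S_r(h-T)\|$. Then $q(r)=O(r^N)$ for every $N$.

We claim that $q(r)=0$ for arbitrarily small $r$. Otherwise $q(r_i/2)/q(r_i)\to0$ for some $r_i\to0$. By \eqref{linz} and Lemma \ref{lem:comp} with $P^i=0$, a subsequence of $\phi^i=S_{r_i}(h-T)/q(r_i)$ converges in measure to a tuple $\phi$ of polynomials. As $\|\phi^i\|=1$, we have $\phi\ne0$. But $\|S_{1/2}\phi^i\|\to0$, so every $\phi_k$ vanishes on a set of positive measure. This is a contradiction.

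By the claim and (b), every neighbourhood of $0$ contains a subset of $K$ of positive measure on which $h_k(X^h_k)=T_k(X_k^h)$ for all $k$. On this subset $X^h=X^T$. Since $Dh_k=DT_k$ almost everywhere on $\{h_k=T_k\}$, for $k\ge2$ the matrix $DT_k$ is symmetric on a set of positive measure, and hence near $0$.

Undo the translation. The maps $L+T_1$ and $A_k+T_k$ become an analytic map $\tilde F$ and analytic gradients $\nabla v_k$, and $(X_1^T,\dots,X_m^T)$ parametrizes an analytic graph $\Sigma$ over $(x_1,x_2)$. It remains to check that $\Sigma$ is a sheet. Let $\psi=b-\sum_{k\ge2}v_k$, where $b$ is formed with $\tilde F$. Since $\cD T=0$, the derivatives of $\psi$ in $x_2,\dots,x_m$ vanish on $\Sigma$. So locally $\psi|_\Sigma$ is an analytic function $v_1$ of $x_1$ alone. By Lemma \ref{lem:lin}(1), $\psi$ is strictly concave in $(x_3,\dots,x_m)$ near the base point. Therefore $\psi\le v_1$ on a product of small balls, and a neighbourhood of the base point in $\Sigma$ is a sheet. The subset of $K$ found above gives the required $E_j\subset E$.

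The last assertion of the theorem is Lemma \ref{lem:conv}, applied at a point of a sheet.
\end{proof}

\section{FLAT AND CURVED SHEETS}

In this section $F$ is linear. A sheet is \emph{flat} if it is open in an affine subspace, or equivalently if its potentials are quadratic. Otherwise it is \emph{curved}. By Theorem \ref{thm:dim} and its proof, sheets exist exactly when $-F\in\Re^{m-2}$, and then flat ones exist.

\subsection{The case $m\le4$.}

\begin{proposition}
If $m\le4$, every sheet is flat.
\end{proposition}

\begin{proof}
Let $\Phi=\sum_kv_k-b$, and let $\xi,\eta,\zeta$ be vector fields tangent to the sheet. Tangent vectors lie in the kernel of $D^2\Phi$. Differentiate $D^2\Phi\,\xi=0$ along $\zeta$ and pair the result with $\eta$. This gives $\sum_kD^3v_k[\xi_k,\eta_k,\zeta_k]=0$. Fix $k$. There are at most three other indices, so we can make one of $\xi_j,\eta_j,\zeta_j$ vanish at each of them while $\xi_k,\eta_k,\zeta_k$ remain arbitrary. Hence $D^3v_k=0$.
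\end{proof}

\subsection{The dilogarithm.}

Let $m=5$ and $F=-I$. In the variables $y_k=(-1)^kx_k$, $1\le k\le5$, we have $b=-\sum_ky_k\cdot y_{k+1}$, with indices of $y$ read modulo $5$. For $n=1$ define
\[
\cA=\{x\in\R^5:\ e^{y_k}+e^{y_{k-1}+y_{k+1}}=1\text{ for all }k\}.
\]
This is a connected analytic surface, parametrized by $\alpha,\beta<1<\alpha+\beta$ through
\[
(e^{y_1},\dots,e^{y_5})=\Big(\alpha,\ \frac{1-\alpha}{\beta},\ \frac{\alpha+\beta-1}{\alpha\beta},\ \frac{1-\beta}{\alpha},\ \beta\Big).
\]
By cyclic symmetry it is also a graph over $(x_1,x_2)$. Let $\Li_2(t)=\sum_{j\ge1}t^j/j^2$. The equality case below is Abel's five-term relation.

\begin{proposition}\label{prop:abel}
For all $y_1,\dots,y_5<0$,
\[
\Phi(y):=\sum_{k=1}^5\big(\Li_2(e^{y_k})+y_ky_{k+1}\big)\ge\frac{\pi^2}2,
\]
with equality exactly on $\cA$. Hence $\lambda\cA$ is a curved sheet for $F=-1$, for every $\lambda\ne0$.
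\end{proposition}

\begin{proof}
The function $v(y)=\Li_2(e^y)$ is convex, with $v'(y)=-\log(1-e^y)$. So $\cA$ is the critical set of $\Phi$, and $\Phi$ is constant on it. Let $\alpha+\beta\downarrow1$ with $\alpha$ fixed, and use Euler's identity $\Li_2(t)+\Li_2(1-t)+\log t\log(1-t)=\pi^2/6$. This shows that the constant is $\pi^2/2$. The same identity gives
\begin{equation}\label{euler}
\min_{y<0}\,(v(y)+sy)=\pi^2/6-v(s)\qquad(s<0).
\end{equation}
So the minimum of $\Phi$ over $y_2$ and $y_4$ is
\[
\psi(y_3)=\pi^2/3+v(y_1)+v(y_5)+y_1y_5+v(y_3)-v(y_1+y_3)-v(y_3+y_5).
\]
With $\alpha=e^{y_1}$, $\beta=e^{y_5}$ and $t=e^{y_3}$, the derivative $\psi'=\log\frac{(1-\alpha t)(1-\beta t)}{1-t}$ has the sign of $\alpha\beta t-(\alpha+\beta-1)$. If $\alpha+\beta>1$, the minimum of $\psi$ corresponds to a point of $\cA$. Otherwise $\psi$ is strictly increasing, and
\[
\psi>\pi^2/3+v(y_1)+v(y_5)+y_1y_5\ge\pi^2/2
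\]
by \eqref{euler}. Dilates of sheets are sheets because $b$ is homogeneous of degree two.
\end{proof}

\subsection{The case $m=5$.}

For an invertible matrix $P$, substitute $x_k=Px_k'$ for odd $k$ and $x_k=P^{-T}x_k'$ for even $k$. This preserves the form of $b$ and replaces $F$ by $P^TFP$. We call it a \emph{congruence}. Translates and products of sheets are sheets. Conversely, if $F$ and all the $D^2v_k$ are block diagonal for a fixed splitting of $\R^n$, then $\sum_kv_k-b$ splits as a sum, and the sheet is locally a product of sheets.

\begin{theorem}\label{thm:five}
Let $m=5$, let $F$ be linear and let $\Sigma$ be a sheet. After a congruence and a translation, $F=(-I_j)\oplus F'$ for some $0\le j\le n$, and $\Sigma$ is an open subset of
\[
\lambda_1\cA\times\dots\times\lambda_j\cA\times W,
\]
where the $\lambda_i$ are nonzero and $W$ is a linear sheet for $F'$. Every such product is a sheet.
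\end{theorem}

\begin{proof}
The last sentence follows from Proposition \ref{prop:abel}. For the rest it is enough to work near one point, since $\Sigma$ is connected and analytic and the product is defined by global analytic equations.

Let $G=-F$ and $A_k=D^2v_k(x_k)$. Tangent vectors satisfy \eqref{jac} for $k=2,3,4$, together with $A_5\xi_5=\xi_4-G\xi_1$ and $A_1\xi_1=\xi_2-G^T\xi_5$. Taking tangent vectors with $\xi_4=0$, then $\xi_2=0$, then $\xi_3=0$, we obtain on $\Sigma$
\begin{align}
A_5&=G(A_2A_3-I), & A_1&=G^T(A_4A_3-I),\label{fr1}\\
A_5A_4&=I+GA_2, & A_1A_2&=I+G^TA_4 .\label{fr2}
\end{align}
In particular $G^{-1}=A_2A_3A_4-A_2-A_4$. Recall that $A_k$ depends only on $x_k$, and that any two variables can be moved independently.

\emph{Step 1: reduction to $G=I$.} Denote values at the base point by a bar. By a congruence we may assume $\bar A_3=I$. Let $\Delta=A_2(x_2)-\bar A_2$, and move $x_2$ in three ways.
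\begin{enumerate}
\item With $x_5$ fixed, \eqref{fr1} gives $A_3=A_2^{-1}\bar A_2$. This is symmetric, so $\Delta$ commutes with $\bar A_2$.
\item With $x_1$ fixed, \eqref{fr2} and \eqref{fr1} give $A_4-\bar A_4=G^{-T}\bar A_1\Delta=(\bar A_4-I)\Delta$. So $\Delta$ commutes with $\bar A_4$, and therefore with $G$ and $G^T$.
\item With $x_3$ fixed, $A_5-\bar A_5=G\Delta$ is symmetric. So $G\Delta=\Delta G^T=G^T\Delta$.
\end{enumerate}
Let $V$ be the span of the ranges of all the matrices $\Delta$. It is invariant under $\bar A_2$ and $\bar A_4$, so these matrices and $G$ are block diagonal for $V\oplus V^\perp$. Each $\Delta$ vanishes on $V^\perp$. In items 1 and 2, the variables $x_3$ and $x_4$ respectively take all nearby values. Hence $A_2,A_3,A_4$ are block diagonal with constant blocks on $V^\perp$, and by \eqref{fr1} so are $A_1$ and $A_5$. Thus $\Sigma$ is locally a product whose factor on $V^\perp$ is flat.

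On $V$ the matrix $G$ is symmetric, by item 3. Also $G=\bar A_5(\bar A_2-I)^{-1}$, and both factors are positive definite by Lemma \ref{lem:lin}(1), because $\xi\cdot(\bar A_2-I)\xi=R(\xi,\xi,0,0)$. So $G$ has positive eigenvalues, and a congruence on $V$ makes it the identity there.

\emph{Step 2: reduction to $n=1$.} Let $G=I$. In the variables $y_k$ the problem is invariant under cyclic shifts, so \eqref{fr1} gives
\begin{equation}\label{pent}
A_kA_{k+1}=I+A_{k+3}\qquad(k\bmod5).
\end{equation}
The right side is symmetric, so $A_k$ commutes with $A_{k+1}$, and then with $A_{k+3}$. Thus the five matrices commute at each point of $\Sigma$. For $i\ne k$ the variables $x_i,x_k$ are independent, so every value of $A_i$ commutes with every value of $A_k$. Since $A_k=A_{k+2}A_{k+3}-I$, any two values of $A_k$ commute as well. Hence one orthogonal matrix diagonalizes them all, and $\Sigma$ is locally a product of sheets with $n=1$ and $F=-1$.

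\emph{Step 3: the case $n=1$.} The $A_k$ are now positive numbers. Put $t_k=A_k/(1+A_k)$, a function of $y_k$. Since $1+A_k=A_{k+2}A_{k+3}$ by \eqref{pent},
\[
t_{k-1}t_{k+1}=\frac{A_{k-1}A_{k+1}}{A_{k+1}A_{k+2}\,A_{k+3}A_{k+4}}=\frac1{1+A_k}=1-t_k .
\]
Differentiate the logarithm along a curve on which $y_k$ is constant. There $dy_{k+1}=-dy_{k-1}$, so
\[
(\log t_{k-1})'(y_{k-1})=(\log t_{k+1})'(y_{k+1}).
\]
The two variables are independent on $\Sigma$, so both sides are constant. As $5$ is odd, the constant $\kappa$ is the same for all $k$. If $\kappa=0$, the sheet is flat. Otherwise $t_k=e^{\kappa y_k+d_k}$ for constants $d_k$, and the identity $t_k+t_{k-1}t_{k+1}=1$ places the sheet in a translate of $\kappa^{-1}\cA$.
\end{proof}

With Theorem \ref{thm:an}, this describes the manifolds that carry the $2n$-dimensional part of every solution with linear $F$ and at most five absolutely continuous marginals.

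\subsection{More marginals.}

\begin{proposition}
If $m\ge5$ and $-F\in\Re^{m-4}$, there is a curved sheet. In particular, there is one when $F=I$, $n$ is even and $m\ge9$.
\end{proposition}

\begin{proof}
For $m=5$, apply a congruence to $\cA^n$. For $m\ge6$, choose a positive definite $M$ with $-MF\in\Re^{m-5}$. Displaying the number of variables and the map in the notation, we have
\[
b_{m,F}(x)=b_{m-3,MF}(x_1,\dots,x_{m-3})+b_{5,-M}(x_{m-3},\dots,x_m,Fx_1).
\]
The first summand has a linear sheet, on which $(x_1,x_{m-3})$ are global coordinates. The second has a curved sheet, on which $(x_{m-3},Fx_1)$ are local coordinates. Add the two sets of potentials. The set of equality contains a sheet which projects linearly onto an open part of the curved one, and so is not flat.
\end{proof}

\end{document}
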